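\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bgf}{\boldsymbol\gamma^{\mathrm f}}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\bxi}{\boldsymbol\xi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A cube-root law for the identifiability of Wright--Fisher population histories from the sample frequency spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
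Under the coalescent, different population size histories can have the same expected sample frequency spectrum (SFS) for all sample sizes. The known positive results restrict the history to finitely many pieces of a prescribed form, and they need a sample that grows with the number of pieces. We show that no restriction on form is needed in the neutral Wright--Fisher model, where generations are discrete and population sizes are integers. If all past sizes lie between $N/\rho$ and $N$, for a fixed $\rho>1$ and large $N$, then the exact expected SFS of a sample of size $O(N^{1/3}\log^{2/3}N)$ determines the size of every past generation. This holds even when the SFS is folded and the mutation rate is unknown. The exponent $1/3$ is optimal: identifiability fails below $(6-o(1))^{1/3}(N\log N)^{1/3}$, and in general it fails for almost every realization of a stationary ergodic history whose entropy rate exceeds an explicit threshold. For the coalescent with a known mutation rate, integer sizes at most $N$ and integer change times, we show that the required sample size has exact order $(N\log N)^{1/3}$. For a known mutation rate we also give an algebraic algorithm that recovers a Wright--Fisher history one generation at a time, provided that the SFS is known to exponentially high precision. The main tool is a space of holomorphic functions on which the Wright--Fisher transition operators for different population sizes all act as contractions.
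\end{abstract}

\section{Introduction}\label{sec:intro}

Much of what is believed about the past sizes of natural populations has been inferred from genetic variation among living individuals. A standard input to such inference is the sample frequency spectrum (SFS), which records, for a sample of $n$ genomes and each $1\le b\le n-1$, how many mutations are carried by exactly $b$ of them. How much of the past these $n-1$ numbers can determine is a basic question, and it remains at the center of disputes about human demographic history \cite{gutenkunst}.

Myers, Fefferman and Patterson \cite{myers} showed that in the diffusion limit, or equivalently under Kingman's coalescent, distinct population size functions can share their expected SFS for every $n$. Bhaskar and Song \cite{bs} observed that the explicit counterexample oscillates infinitely fast, which a population reproducing in discrete generations cannot do. They proved identifiability for histories with at most $K$ pieces from a family with a bounded number of crossings. For instance, $n\ge 2K$ suffices for piecewise-constant histories and $n\ge 4K-1$ for piecewise-exponential ones, up to a rescaling of time and size when the mutation rate is unknown. Their theorem was extended to multiple-merger coalescents in \cite{spence}. Other work has brought out its limits. The SFS of any history can be reproduced by a piecewise-constant one with $O(n)$ pieces \cite{rosen,rsv}, dissimilar and plausible histories can have nearly equal spectra \cite{baharian}, and the minimax estimation error can decay as slowly as the inverse logarithm of the number of sites \cite{terhorst}.

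These results do not say whether discreteness is in fact enough to make history identifiable. A population can change size in every generation, so its history has infinitely many pieces, and two histories can cross infinitely often. Counting sign changes then gives no finite sample size. Moreover, the coalescent only approximates a population with discrete generations. The exact SFS of the Wright--Fisher model has been computed and compared with that of the coalescent \cite{wakeley,bcs,mv2}, but we know of no theorem on the identifiability of a varying population size in that model.

In this paper, we answer the question for the Wright--Fisher model itself. A history is any infinite sequence of integers between $N/\rho$ and $N$, where $\rho>1$ is fixed and $N$ is large. We prove that the smallest sample size $n_*$ at which the exact expected SFS determines every such history satisfies
\[
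(6-o(1))\,N\log N\;\le\; n_*^3\;\le\; C(\rho)\,N\log^2N
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:law}). Thus a vanishing fraction of one generation determines the sizes of all earlier generations. The upper bound needs neither the ancestral alleles nor the mutation rate, so the rescaling ambiguity of the coalescent also disappears. Wakeley and Takahashi \cite{wakeley} had noted that a constant population size can be separated from the mutation rate when the sample is comparable to the population. If the mutation rate is known, we can let the ratio of the largest to the smallest size grow with $N$ (Theorem~\ref{thm:known}), and we obtain the exact order $(N\log N)^{1/3}$ for integer histories under the coalescent (Theorem~\ref{thm:coal}). Bhaskar and Song asked for an algebraic alternative to numerical optimization, and suggested models with one piece for each recent generation. Theorem~\ref{thm:alg} gives such an algorithm for the Wright--Fisher model with a known mutation rate. All of our positive results use the fact that population sizes are integers, and they require very precise data. Corollary~\ref{cor:horizon} quantifies this requirement.

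The upper bound has two ingredients. First, allele frequencies among the parents of the sample lie on a lattice whose spacing reveals the size of that generation. A polynomial of degree about $\sqrt{N\log N}$ detects this lattice, after which the generation can be removed from the data and the test repeated. Second, we show that moments of the allele frequencies up to order about $N^{1/3}$ determine those up to order $\sqrt{N\log N}$ accurately enough for the test. Under the coalescent, such an extrapolation follows from the Laplace transform representation used in \cite{myers,bs}. That representation is unavailable here, because the transition operators for different population sizes do not commute, and approximating them by the coalescent makes errors far larger than the extrapolation can tolerate. We instead derive an exact differential equation for the transition operator as a function of the population size, and use it to lift all these operators to contractions of one space of holomorphic functions. The lower bound is a volume argument: one generation of drift shrinks volumes in the space of spectra by a factor of about $\exp(-n^3/6N)$, and this must compensate for the order $N$ possible sizes of that generation.

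Section~\ref{sec:results} describes the model and states the results, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses limitations and open problems.

\section{Main results}\label{sec:results}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $(s)_k=s(s-1)\cdots(s-k+1)$ and $\lambda_m=\binom m2$, and logarithms are natural.

\subsection{Model and notation}

We consider a single neutral haploid Wright--Fisher population. Generations are numbered backward in time, and generation $t\ge1$ has $N_t$ individuals. Each individual of generation $t\ge 0$ chooses its parent in generation $t+1$ uniformly and independently. At birth it acquires a Poisson number of new mutations with mean $\theta$, each at a new site. We sample $n$ individuals from generation $0$, whose size plays no further role.

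\begin{definition}[Histories]
A history is a sequence of positive integers $\eta=(N_1,N_2,\dots)$. We write $\cH(N_-,N)$ for the set of all histories with $N_-\le N_t\le N$ for every $t$, and $\sigma\eta=(N_2,N_3,\dots)$ for the shift. The set $\cH(N_-,N)$ is compact in the product topology.
\end{definition}

\begin{definition}[Frequency spectra]
Let $\theta\gamma_{n,b}$ be the expected number of mutations carried by exactly $b$ members of the sample, and let $\bg_n=(\gamma_{n,1},\dots,\gamma_{n,n-1})$. The folded vector $\bgf_n$ has entries $(\gamma_{n,b}+\gamma_{n,n-b})/(1+\delta_{b,n-b})$ for $1\le b\le n/2$. Dividing $\bg_n$ and $\bgf_n$ by the sum of their entries gives the normalized spectra $\bxi_n$ and $\bchi_n$.
\end{definition}

Of these four vectors, $\bg_n$ is the most informative and $\bchi_n$ the least. Folding removes the need to know the ancestral alleles, and normalizing removes the need to know $\theta$.

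\subsection{Identifiability results}

Our main theorem concerns the least informative of the four spectra.

\begin{theorem}\label{thm:main}
For every $\rho>1$ there is a constant $C(\rho)$ such that the following holds for all sufficiently large $N$. If
\begin{equation}\label{eq:range}
C(\rho)\,(N\log^2N)^{1/3}\le n\le N/\rho,
\end{equation}
then the map $\eta\mapsto\bchi_n$ is injective on $\cH(N/\rho,N)$.
\end{theorem}

In particular, the expected counts $\theta\bgf_n$ determine both $\eta$ and $\theta$. When $\theta$ is known, we can make the dependence on the range of sizes explicit.

\begin{theorem}\label{thm:known}
There is an absolute constant $C_0$ such that, if $N\ge N_-\ge 2$ and
\begin{equation}\label{eq:known}
C_0\min\biggl\{\Bigl(\frac{N^2\log^2N}{N_-}\Bigr)^{1/3},\ (N\log N)^{1/2}\biggr\}\le n\le N_-,
\end{equation}
then the map $\eta\mapsto\bgf_n$ is injective on $\cH(N_-,N)$.
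\end{theorem}

This covers histories with arbitrarily many expansions and bottlenecks, as long as no generation is smaller than a constant multiple of $\sqrt{N\log N}$.

\subsection{A lower bound on the sample size}

For small samples, identifiability fails for typical histories and not only for exceptional ones. For integers $K\ge n$, define
\begin{equation}\label{eq:Lambda}
\Lambda_n(K)=-\sum_{m=2}^n\log\frac{(K)_m}{K^m}.
\end{equation}
Since $-\log(1-i/K)\le i/(K-n)$ for $i<n<K$, we have $\Lambda_n(K)\le n^3/(6(K-n))$ when $K>n$.

\begin{theorem}\label{thm:entropy}
Let $2\le n\le N_-$, and let $\eta=(N_t)$ be a stationary ergodic random element of $\cH(N_-,N)$ with entropy rate $h$. If $h>\mathbb E[\Lambda_n(N_1)]$, then almost surely some other history in $\cH(N_-,N)$ has exactly the same $\bg_n$ as $\eta$.
\end{theorem}

When $1\ll n\ll N_-$, the threshold is approximately $n^3/(6N_e)$, where $N_e=1/\mathbb E[1/N_1]$ is the usual harmonic-mean effective size. Theorems~\ref{thm:main} and~\ref{thm:entropy} together locate the required sample size to within a factor $O((\log N)^{1/3})$.

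\begin{corollary}[Cube-root law]\label{cor:law}
Fix $\rho>1$ and any one of the spectra $\bg_n,\bgf_n,\bxi_n,\bchi_n$. Let $n_*$ be the smallest $n$ for which it determines every history in $\cH(N/\rho,N)$. Then, as $N\to\infty$,
\[
(6-o(1))\,N\log N\le n_*^3\le O(N\log^2N).
\]
\end{corollary}

\subsection{Extension to the coalescent}

A history also defines the population size function $\eta(t)=N_k$ for $k-1\le t<k$, and hence a coalescent in which each pair of lineages merges at rate $1/\eta(t)$. This is the model of \cite{bs}, with infinitely many pieces allowed. Here $\gamma_{n,b}$ is the expected total length of the branches that subtend $b$ leaves.

\begin{theorem}\label{thm:coal}
Under the coalescent, the map $\eta\mapsto\bgf_n$ is injective on $\cH(1,N)$ whenever $N\ge2$ and $n\ge C(N\log N)^{1/3}$. Conversely, for each $\varepsilon>0$ and all sufficiently large $N$, the map $\eta\mapsto\bg_n$ is not injective on $\cH(1,N)$ if $n^3\le(6-\varepsilon)N\log N$.
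\end{theorem}

The nonidentifiability found in \cite{myers} therefore cannot occur among bounded integer histories. Discrete time alone would not give a finite sample size. If the first $n$ sizes were free real parameters, then $\bg_n$ would be a continuous map from an open subset of $\mathbb R^n$ to $\mathbb R^{n-1}$, and so could not be injective.

\subsection{An algebraic algorithm and finite data}

We return to the Wright--Fisher model. The proof of Theorem~\ref{thm:known} is constructive.

\begin{theorem}\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:known}, there is an explicit algorithm that takes $\bgf_n$ as input and outputs $N_1,N_2,\dots$ in turn. For each generation it evaluates at most $N$ fixed linear forms and solves one triangular linear system. Its first $T$ outputs remain exactly correct if each input entry is perturbed by at most $\exp\{-C(n+Tn^2/N_-)\}$.
\end{theorem}

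To describe finite data, we use the Poisson random field model for unlinked sites \cite{sawyer}. The observations are independent Poisson counts with means $\theta\gamma_{n,b}$, where $\theta$ is known and is proportional to the sequence length. Let $T_*(\theta)$ be the supremum of those $T$ for which some estimator returns $(N_1,\dots,N_T)$ with probability at least $3/4$ under every $\eta\in\cH(N/\rho,N)$.

\begin{corollary}\label{cor:horizon}
Fix $\rho>1$, let $N$ be sufficiently large, and let $n$ satisfy \eqref{eq:range}. Then, for some $c(\rho)>0$,
\[
c(\rho)\,\frac{N^{1/3}}{\log^{4/3}N}\le\liminf_{\theta\to\infty}\frac{T_*(\theta)}{\log\theta}\le\limsup_{\theta\to\infty}\frac{T_*(\theta)}{\log\theta}\le\frac{2N^{1/3}}{\log^{2/3}N}.
\]
\end{corollary}

Neither bound depends on $n$. In this limit, enlarging the sample from the lower end of \eqref{eq:range} to the upper end increases the number of recoverable generations by at most a factor $O(\log^{2/3}N)$.

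\section{Proofs}\label{sec:proofs}

We begin by expressing the SFS as a linear functional on polynomials. Let $V_n$ be the space of polynomials of degree at most $n$ that vanish at $0$ and $1$, and let $W_n$ be the subspace on which $p(x)=p(1-x)$. Put
\[
a(x)=x(1-x),\qquad p_{n,b}(x)=\binom nbx^b(1-x)^{n-b},\qquad B_Kp=\sum_{i=0}^Kp(i/K)\,p_{K,i}.
\]
The Bernstein operator $B_K$ is positive, preserves $V_n$ and $W_n$, and satisfies $B_Ka=(1-1/K)a$. In terms of Stirling numbers of the second kind,
\begin{equation}\label{eq:stirling}
B_Kx^m=K^{-m}\sum_{j}S(m,j)\,(K)_j\,x^j .
\end{equation}
Hence, for $n\le K$, it is triangular and invertible on $V_n$, with the distinct eigenvalues $(K)_m/K^m$, $2\le m\le n$; see also \cite{cooper}. For $p\in\bigcup_nV_n$, define
\begin{equation}\label{eq:Phi}
\Phi_\eta(p)=p'(0)+\sum_{t\ge1}(B_{N_t}\cdots B_{N_1}p)'(0).
\end{equation}

\begin{lemma}\label{lem:Phi}
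The series \eqref{eq:Phi} converges uniformly in $\eta\in\cH(N_-,N)$, and its terms are nonnegative if $p\ge0$ on $[0,1]$. Moreover $\gamma_{n,b}=\Phi_\eta(p_{n,b})$, $N_-\le\Phi_\eta(a)\le N$, and
\begin{equation}\label{eq:rec}
\Phi_\eta(p)=p'(0)+\Phi_{\sigma\eta}(B_{N_1}p).
\end{equation}
\end{lemma}

\begin{proof}
Nonnegativity follows from the positivity of $B_K$. We have $\Phi_\eta(a)=\sum_{t\ge0}\prod_{i\le t}(1-1/N_i)$, which lies in $[N_-,N]$. Every $p\in V_n$ is bounded in absolute value on $[0,1]$ by a multiple of $a$, which gives uniform convergence, and \eqref{eq:rec} is then immediate. Mutations that arise in the sampled individuals contribute $n\theta$ singletons on average, and $p_{n,b}'(0)=n\delta_{b,1}$. Generation $t\ge1$ receives $\theta N_t$ new mutations on average, each at frequency $1/N_t$. Each is carried by $b$ members of the sample with probability $(B_{N_{t-1}}\cdots B_{N_1}p_{n,b})(1/N_t)$. Since $Kp(1/K)=(B_Kp)'(0)$ whenever $p(0)=0$, summing over $t$ gives $\gamma_{n,b}=\Phi_\eta(p_{n,b})$.
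\end{proof}

Thus knowing $\bg_n$ is the same as knowing $\Phi_\eta$ on $V_n$, and knowing $\bgf_n$ is the same as knowing $\Phi_\eta$ on $W_n$. The normalized spectra give these restrictions up to a positive factor.

We use the eigenfunctions of the neutral diffusion \cite{kimura} as a basis. Let $z=1-2x$, let $P_l$ be the Legendre polynomials, and set
\[
g_m=P_{m-1}'(z)/\lambda_m,\qquad f_m=a\,g_m\qquad(m\ge2).
\]
Then $g_m$ is the Gegenbauer polynomial of degree $m-2$ and index $3/2$, normalized to equal $1$ at $z=1$. The $f_m$ with $m$ even and $m\le n$ form a basis of $W_n$. We need the following classical facts \cite[Sections 4.7 and 7.33]{szego}. First, $f_m'(x)=P_{m-1}(1-2x)$ and $f_m''=-2\lambda_mg_m$. In particular $f_m'(0)=1$, and $-f_m$ has nonnegative coefficients as a polynomial in $-x$, with sum at most $P_{m-1}(3)\le6^m$. Second, $|g_m|\le1$ for $x\in[0,1]$, and $\int_0^1a\,g_mg_j\,dx=\delta_{m,j}/(m(m-1)(2m-1))$. Third, with $E=z\partial_z$ and $m$ even,
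\begin{align}
Eg_m&=-(m+1)g_m+\frac1{\lambda_m}\sum_{j=2,4,\dots,m}(2j-1)\lambda_jg_j,\label{eq:E}\\
\partial_z^2g_m&=(E^2+3E)g_m-(m-2)(m+1)g_m.\label{eq:D2}
\end{align}

The first step is a polynomial that detects the size of the parental generation. It vanishes at the outermost lattice points and is damped elsewhere by a Chebyshev-type factor, a device familiar from approximate inclusion--exclusion \cite{kls}. From now on,
\[
M=\bigl\lceil25\sqrt{N\log N}\,\bigr\rceil .
\]

\begin{lemma}\label{lem:lattice}
Let $N$ be sufficiently large and $N_-\ge N^{1/3}$. For each integer $K\in[N_-,N]$ there is a polynomial $q_K=\sum_m\beta_{K,m}f_m\in W_M$, with $\sum_m|\beta_{K,m}|\le N^C$, such that every $\eta\in\cH(N_-,N)$ satisfies
\[
0\le\Phi_\eta(q_K)\le N^{-7}\quad\text{if }N_1=K,\qquad\qquad\Phi_\eta(q_K)\ge N^{-4}\quad\text{if }N_1>K.
\]
\end{lemma}

\begin{proof}
Let $I=\lceil4\log N\rceil$, so that $I\le K/2$, and let $d=\lceil2\sqrt{K/I}\,\rceil\le3\sqrt{K/I}$. Write $z=\cos\vartheta$ with $\vartheta\in[0,\pi]$, so that $4a=\sin^2\vartheta$, and define
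\[
J(x)=\Bigl(\frac{\sin d\vartheta}{d\sin\vartheta}\Bigr)^2,\qquad r(x)=J(x)^I\prod_{j=1}^I\Bigl(1-\frac{a(x)}{a(j/K)}\Bigr),\qquad q_K=a^2r^2 .
\]
Here $J$ is an even polynomial in $z$ of degree $2d-2$. So $q_K$ has degree $4+4Id\le M$, lies in $W_M$, and has $q_K'(0)=0$. On $[0,1]$ we have $0\le J\le\min\{1,I/(16Ka)\}$, and also $a(j/K)\ge j/(2K)$ for $j\le I$. Using $I!\ge(I/e)^I$, we get
\[
|r|\le J^I\prod_{j\le I}(1+2Ka/j)\le\{eJ(1+2Ka/I)\}^I\le(9e/8)^I\le N^C .
\]
Orthogonality gives $|\beta_{K,m}|\le2m^3\max_{[0,1]}q_K$, and the bound on the coefficients follows.

Suppose that $N_1=K$, and let $x=i/K$ with $0<i<K$. Then $r(x)=0$ unless $I<i<K-I$. In that case $a(x)\ge a(j/K)$ for all $j\le I$, so
\[
|r(x)|\le\Bigl(\frac I{16Ka}\Bigr)^I\frac{(2Ka)^I}{I!}\le(e/8)^I\le N^{-4}.
\]
Hence $0\le B_Kq_K\le N^{-8}a$, and \eqref{eq:rec} gives $0\le\Phi_\eta(q_K)\le N^{-7}$.

Suppose that $N_1>K$, and let $x=1/N_1$. Then $\vartheta\le\pi\sqrt{a}$, so $d^2\vartheta^2\le9\pi^2/I$ and $J(x)^I\ge(1-d^2\vartheta^2/6)^{2I}\ge c$. The factor with $j=1$ in $r(x)$ is at least $(1-K/N_1)(1-1/K-1/N_1)\ge1/(2N)$. The remaining factors have product at least
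\[
\prod_{j=2}^I\Bigl(1-\frac{a(1/K)}{a(j/K)}\Bigr)=\prod_{j=2}^I\frac{(j-1)(K-j-1)}{j(K-j)}=\frac{K-I-1}{I(K-2)}\ge\frac1{2I}.
\]
Keeping only the term $t=1$ in \eqref{eq:Phi}, we obtain $\Phi_\eta(q_K)\ge N_1q_K(1/N_1)\ge c/(N^3I^2)\ge N^{-4}$.
\end{proof}

The next four lemmas allow us to evaluate $\Phi_\eta(q_K)$ from a sample much smaller than $M$. Formula \eqref{eq:stirling} defines an operator $B_s$ for every real $s>0$. Its matrix entries are polynomials in $1/s$, so it still preserves $V_R$ and $W_R$. On polynomials of degree at most $R$ it is invertible for $s\ge R$, and it tends to the identity as $s\to\infty$.

\begin{lemma}\label{lem:ode}
On polynomials of degree at most $R$, and for $s\ge R\ge 2$, we have $\partial_sB_s=-A_sB_s$, where
\begin{equation}\label{eq:A}
A_s=\sum_{k=2}^R\frac{(-1)^k\,a(x)\,[(1-x)^{k-1}-(-x)^{k-1}]}{k(k-1)\,(s)_k}\,\partial_x^k .
\end{equation}
Furthermore, for any integers $K_1,\dots,K_j\ge m$,
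\begin{equation}\label{eq:growth}
(B_{K_1}^{-1}\cdots B_{K_j}^{-1}f_m)'(0)\ge\exp\Bigl(\lambda_m\sum_{i=1}^j\frac1{K_i}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We work with formal power series in $y$. By \eqref{eq:stirling}, $B_se^{yx}=G:=(1+xq)^s$, where $q=e^{y/s}-1$. Put $r=q/(1+xq)$. Then $\partial_x^kG=(s)_kr^kG$, and
\[
1-xr=\frac1{1+xq},\qquad 1+(1-x)r=\frac{e^{y/s}}{1+xq}.
\]
It follows that
\begin{align*}
-\partial_s\log G&=-\log(1+xq)+\frac ys\cdot\frac{xe^{y/s}}{1+xq}\\
&=x\{1+(1-x)r\}\log\{1+(1-x)r\}+(1-x)(1-xr)\log(1-xr).
\end{align*}
Now use $(1+w)\log(1+w)=w+\sum_{k\ge2}(-w)^k/(k(k-1))$. The terms linear in $r$ cancel, and the coefficient of $r^k$ is $(-1)^ka\,[(1-x)^{k-1}-(-x)^{k-1}]/(k(k-1))$. Multiply by $G$ and compare the coefficients of $y^m$ for $m\le R$. Only $k\le R$ contributes, since $r=O(y)$, and this proves the first claim.

It follows that $\partial_sB_s^{-1}=B_s^{-1}A_s$, and so, with $R=m$ and $K\ge m$,
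\[
B_K^{-1}=\mathrm{Id}+\int_K^\infty B_s^{-1}(-A_s)\,ds .
\]
Order polynomials coefficientwise in the variable $X=-x$. The $k$th term of $-A_s$ is a positive multiple of $X(1+X)[(1+X)^{k-1}-X^{k-1}]\partial_X^k$, so it preserves this order. The term $k=2$ multiplies $f_m$ by $\lambda_m/(s(s-1))$. Iterating the integral equation expresses $B_K^{-1}$ as a convergent series of order-preserving operators. Apply this series to $-f_m\ge0$ and discard all terms with $k>2$. Since $\int_K^\infty ds/(s(s-1))\ge1/K$, we get $B_K^{-1}(-f_m)\ge e^{\lambda_m/K}(-f_m)$. Repeating this and reading off the coefficient of $X$ gives \eqref{eq:growth}.
\end{proof}

We now treat the index $m$ as a complex variable $\zeta=u+iv$. For an integer $R\ge2$, let
\[
\Omega_R=\{u+iv:\ |v|<R,\ \psi(v)<u<4R\},\qquad\psi(v)=\tfrac32+|v|+v^2/R,
\]
and put $\lambda(\zeta)=\zeta(\zeta-1)/2$. On $\Omega_R$,
\begin{equation}\label{eq:lambda}
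\frac{u^2}6\le|\lambda|\le u^2,\qquad\Re\lambda\ge\max\Bigl\{\frac38,\frac{u^3}{72R}\Bigr\}.
\end{equation}
The first pair of bounds follows from $u>3/2$ and $|v|<u$. For the second, note that $2\Re\lambda\ge u(u-1-|v|)$ and $u-1-|v|>\frac12+v^2/R$. If $|v|\ge u/6$, then $v^2/R\ge u^2/(36R)$. Otherwise $u-1-|v|\ge u/6\ge u^2/(24R)$.

To extend \eqref{eq:E} to complex indices, we need a holomorphic version of a partial sum. We construct it by the standard method of cutting off and then solving a $\bar\partial$-equation.

\begin{lemma}\label{lem:sum}
Let $0<\alpha\le1/2$ and $Y(u)=u^3e^{\alpha u}$. There is a linear operator $\cS$ on the bounded holomorphic functions on $\Omega_R$ such that
\[
\cS G(m)=G(2)+G(4)+\dots+G(m)\qquad\text{for all even }m\in\Omega_R,
\]
and such that $|G|\le Y(u)$ on $\Omega_R$ implies $|\cS G|\le C\alpha^{-1}Y(u)$ on $\Omega_R$.
\end{lemma}

\begin{proof}
Suppose that $|G|\le Y(u)$. Let $\varphi=\min\{1,2(u-\psi(v))\}$ on $\Omega_R$, and extend $\varphi G$ by zero to the left of $\Omega_R$. By Cauchy's estimate, this extension is locally Lipschitz on $\{|v|<R,\ u<4R\}$. Its derivative $\bar\partial(\varphi G)=G\bar\partial\varphi=:g$ is supported in the strip $Z=\{|v|<R,\ 0\le u-\psi(v)\le\frac12\}$, and we set $g=0$ off $Z$. Since $|\psi'|\le3$, we have $|g|\le CY(\psi(v)+\frac12)$.

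The finite sum $G_0(\zeta)=\sum_{l\ge0}(\varphi G)(\zeta-2l)$ takes the required values at the even integers, and $|G_0|\le Y(u)/(1-e^{-2\alpha})$. On $\Omega_R$ we have $\bar\partial G_0=\sum_{l\in\mathbb Z}g(\zeta-2l)$, because the terms with $l<0$ vanish there. Let $Q(w)=\frac12\cot(\pi w/2)$, so that $\bar\partial Q$ is the sum of unit point masses at the even integers. Put
\[
G_1(\zeta)=\iint_Zg(\zeta')\,[Q(\zeta-\zeta')-Q(2-\zeta')]\,du'\,dv'.
\]
This function is continuous and $2$-periodic, it vanishes at the even integers, and $\bar\partial G_1=\bar\partial G_0$ on $\Omega_R$. By Weyl's lemma, $\cS G:=G_0-G_1$ is holomorphic.

It remains to bound $G_1$. Write $Q(w)=-\frac i2\operatorname{sgn}(\Im w)+Q_1(w)$. Then
\[
\int_0^2|Q_1(u+iv)|\,du\le Q_*(v):=Ce^{-\pi|v|}\bigl(1+\log^+(1/|v|)\bigr).
\]
The two sign terms in $G_1$ cancel unless $v'$ lies between $0$ and $v$. Therefore
\[
|G_1(\zeta)|\le C\int_{-R}^RY\bigl(\psi(v')+\tfrac12\bigr)\bigl[\mathbf 1\{v'\text{ between $0$ and }v\}+Q_*(v-v')+Q_*(v')\bigr]dv' .
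\]
For $v'$ between $0$ and $v$ we have $\psi(v')\le u-|v-v'|$, so $Y(\psi(v')+\frac12)\le CY(u)e^{-\alpha|v-v'|}$. The first term thus contributes at most $C\alpha^{-1}Y(u)$. For the other two, use $\psi(v')\le u+3\min\{|v-v'|,|v'|\}$ together with $Y(u+d)\le(1+d)^3e^{d/2}Y(u)$ for $d\ge0$. As $3/2<\pi$, they contribute at most $CY(u)$.
\end{proof}

Let $C_1\ge1$ be an absolute constant, to be fixed in the next proof. Call an integer $R\ge2$ \emph{admissible} if
\[
\alpha:=C_1R/N_-\le1/2 .
\]
For admissible $R$, give the bounded holomorphic functions on $\Omega_R$ the norm $\|F\|=\sup|F(\zeta)|e^{-\alpha u}$. We say that $F$ \emph{represents} a linear functional $\nu$ on $W_R$ if $F(m)=\nu(f_m)$ for all even $m\le R$. Every $\nu$ is represented by some polynomial, and we let $\|\nu\|_R$ be the infimum of $\|F\|$ over all $F$ that represent $\nu$. This is a norm, and
\begin{equation}\label{eq:eval}
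|\nu(f_m)|\le e^{4C_1R^2/N_-}\|\nu\|_R\qquad(m\le R\text{ even}).
\end{equation}
The following estimate is the central one.

\begin{lemma}\label{lem:contract}
If $R$ is admissible and $K\ge N_-$, then every linear functional $\nu$ on $W_R$ satisfies
\[
\|\nu\circ B_K\|_R\le e^{-1/(6K)}\|\nu\|_R,\qquad\|\nu\circ B_K^{-1}\|_R\le e^{64R^2/K}\|\nu\|_R .
\]
Consequently, $\|\Phi_\eta\|_R\le7N$ for every $\eta\in\cH(N_-,N)$.
\end{lemma}

\begin{proof}
In \eqref{eq:A}, put $k=j+2$ and substitute $x=(1-z)/2$ and $f_m''=-2\lambda_mg_m$. This gives
\begin{equation}\label{eq:Af}
A_sf_m=-\frac{\lambda_m}{s(s-1)}\;a\cdot\biggl[g_m+\sum_{j=1}^{R-2}\frac{2\,T_jg_m}{(j+1)(j+2)(s-2)_j}\biggr],
\end{equation}
where, since $z^i\partial_z^i=(E)_i$,
\[
T_j=\tfrac12\bigl[(z+1)^{j+1}-(z-1)^{j+1}\bigr]\partial_z^j=\sum_{0\le l\le j/2}\binom{j+1}{2l+1}(E)_{j-2l}\,\partial_z^{2l}.
\]
Identify $\nu$ with the functional $g\mapsto\nu(ag)$ on even polynomials in $z$ of degree at most $R-2$. By \eqref{eq:E} and \eqref{eq:D2}, if $F$ represents $\nu$, then $\nu\circ E$ and $\nu\circ\partial_z^2$ are represented by
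\[
\cE F=-(\zeta+1)F+\lambda^{-1}\cS[(2\zeta-1)\lambda F],\qquad\cD F=\cE^2F+3\cE F-(\zeta-2)(\zeta+1)F .
\]
So $\nu\circ T_j$ is represented by $\cT_jF=\sum_l\binom{j+1}{2l+1}\cD^l(\cE)_{j-2l}F$. By \eqref{eq:Af}, the functional $\nu\circ A_s$ on $W_R$ is represented by
\[
-\frac{\lambda\,(F+\cR_sF)}{s(s-1)},\qquad\text{where}\quad\cR_s=\sum_{j=1}^{R-2}\frac{2\,\cT_j}{(j+1)(j+2)(s-2)_j}.
\]

We next show that $\lambda\cR_s$ is dominated pointwise by $\Re\lambda$. Define the larger norm $\|F\|_*=\sup(4R/u)|F(\zeta)|e^{-\alpha u}\ge\|F\|$. Lemma~\ref{lem:sum} and \eqref{eq:lambda} give $|\cE F|\le C\alpha^{-1}ue^{\alpha u}\|F\|$. Hence there is an absolute constant $C_2\ge1$, not depending on $C_1$, such that $L=C_2R/\alpha$ satisfies
\[
\|\cE F\|_*\le L\|F\|,\qquad\|\cD F\|_*\le L^2\|F\|,\qquad\|(\cE-i)F\|\le L\|F\|\quad(i=0,\dots,R).
\]
For $j\ge1$, the leftmost factor of each product in $\cT_j$ is $\cD$ or $\cE$, and the binomial coefficients sum to $2^j$. Therefore $\|\cT_jF\|_*\le(2L)^j\|F\|$. We fix $C_1=144C_2$, so that $L=N_-/144$. For $s\ge N_-\ge2R$ we have $(s-2)_j\ge(s/2)^j$, and so
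\[
\|\cR_sF\|_*\le\tfrac13\sum_{j\ge1}36^{-j}\|F\|\le\tfrac1{36}\|F\|.
\]
By \eqref{eq:lambda}, it follows that
\begin{equation}\label{eq:dominate}
|\lambda\,\cR_sF|\le\frac{u^3}{144R}\,e^{\alpha u}\|F\|\le\tfrac12(\Re\lambda)\,e^{\alpha u}\|F\|\qquad\text{on }\Omega_R .
\end{equation}

Now let $\nu_s=\nu\circ B_KB_s^{-1}$ for $s\ge K$. Then $\nu_K=\nu$, $\nu_\infty=\nu\circ B_K$, and $\partial_s\nu_s=\nu_s\circ A_s$ by Lemma~\ref{lem:ode}. Let $F_K$ represent $\nu$, and solve
\begin{equation}\label{eq:lift}
\partial_sF_s=-\frac{\lambda\,(F_s+\cR_sF_s)}{s(s-1)} .
\end{equation}
This is a linear equation in a Banach space, whose coefficient is continuous in $s$ and has norm at most $32R^2/(s(s-1))$. The solution therefore exists and has a limit $F_\infty$. The functionals represented by $F_s$ obey the same linear equation as $\nu_s$, so $F_\infty$ represents $\nu\circ B_K$. As $\epsilon\downarrow0$ we have $|1-\epsilon\lambda|=1-\epsilon\Re\lambda+O(\epsilon^2)$ uniformly on $\Omega_R$. Hence \eqref{eq:dominate} and $\Re\lambda\ge3/8$ give
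\[
\|F-\epsilon\lambda(F+\cR_sF)\|\le\bigl(1-\tfrac3{16}\epsilon+O(\epsilon^2)\bigr)\|F\| .
\]
So the upper right derivative of $\|F_s\|$ is at most $-\frac3{16}\|F_s\|/(s(s-1))$. Since $1/K\le\int_K^\infty ds/(s(s-1))\le2/K$, the first inequality of the lemma follows. Solving \eqref{eq:lift} backward from $s=\infty$, and using only the bound on the norm of its coefficient, gives the second.

Finally, the functional $p\mapsto p'(0)$ is represented by the constant $1$, which has norm at most $1$. By \eqref{eq:Phi}, $\|\Phi_\eta\|_R\le\sum_{t\ge0}e^{-t/(6N)}\le7N$.
\end{proof}

A functional of moderate norm can be extrapolated from its first few coefficients.

\begin{lemma}\label{lem:extrap}
Let $R$ be admissible, let $k\ge1$, and let $d\ge2$ and $m$ be even, with $kd<m\le R$. There are explicit real numbers $\ell_{m,1},\dots,\ell_{m,k}$, each of absolute value at most $e^{4k}$, such that every linear functional $\nu$ on $W_R$ satisfies
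\[
\Bigl|\nu(f_m)-\sum_{j=1}^k\ell_{m,j}\,\nu(f_{jd})\Bigr|\le\exp\Bigl(\frac{4C_1R^2}{N_-}-\frac{k^3d^2}{96R^2}\Bigr)\|\nu\|_R .
\]
\end{lemma}

\begin{proof}
The map $\zeta(w)=\frac32+2R/(1+\sqrt w)$ sends the half-plane $\Re w>0$ into $\Omega_R$. Indeed, write $\sqrt w=p+iq$ with $|q|<p$, and put $\Delta=(1+p)^2+q^2$. Then $\Delta\ge\max\{2q^2,4|q|\}$ and $|v|=2R|q|/\Delta$. So $|v|\le R/2$, $u<2R+\frac32$, and $u-\frac32-|v|>2R/\Delta\ge v^2/R$.

Let $F$ represent $\nu$, and put $G(w)=F(\zeta(w))$, so that $\sup|G|\le e^{4\alpha R}\|F\|$. The points $m$ and $jd$ are the images of
\[
\omega=\Bigl(\frac{2R}{m-3/2}-1\Bigr)^2,\qquad\omega_j=\Bigl(\frac{2R}{jd-3/2}-1\Bigr)^2,
\]
and $1\le\omega<\omega_k<\dots<\omega_1$. Define the Blaschke product $b(w)=\prod_j(\omega_j-w)/(\omega_j+w)$, and let
\[
\ell_{m,j}=\frac{2\omega\,b(\omega)}{b'(\omega_j)(\omega^2-\omega_j^2)} .
\]
Integrate $2\omega G(w)/\{b(w)(w^2-\omega^2)\}$ along the line $\Re w=\epsilon$, close the contour to the right, and let $\epsilon\downarrow0$. On the imaginary axis $|b|=1$, and $\int_{\mathbb R}2\omega\,(y^2+\omega^2)^{-1}dy=2\pi$. The residue theorem therefore gives
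\[
\Bigl|G(\omega)-\sum_j\ell_{m,j}G(\omega_j)\Bigr|\le|b(\omega)|\sup|G| .
\]
Since $jd-\frac32\ge jd/4$,
\[
|b(\omega)|\le\exp\Bigl(-\sum_j\frac2{\omega_j}\Bigr)\le\exp\Bigl(-\sum_j\frac{(jd/4)^2}{2R^2}\Bigr)\le\exp\Bigl(-\frac{k^3d^2}{96R^2}\Bigr).
\]
Taking the infimum over $F$ proves the stated inequality. Finally, $|b(\omega)|\le|\omega-\omega_j|/(\omega+\omega_j)$, and $\omega_i/\omega_j\ge j/i$ for $i<j$. Hence
\[
|\ell_{m,j}|\le\prod_{i\ne j}\frac{\omega_i+\omega_j}{|\omega_i-\omega_j|}\le\prod_{i\ne j}\frac{i+j}{|i-j|}\le\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(4k)^{k-1}}{(k-1)!}\le e^{4k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:known} and~\ref{thm:alg}]
If $C_0$ is large, then \eqref{eq:known} forces $N$ to be large and $N_-\ge n\ge N^{1/3}$, so Lemma~\ref{lem:lattice} applies. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$ in powers of $x$. We first construct polynomials $\tilde q_K\in W_n$ such that
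\begin{equation}\label{eq:qtilde}
|\Phi_\eta(\tilde q_K)-\Phi_\eta(q_K)|\le N^{-7}\quad\text{for all }\eta\in\cH(N_-,N),\qquad\|\tilde q_K\|_1\le e^{Cn}.
\end{equation}
If $n\ge M$, take $\tilde q_K=q_K$. If $n<M$, then for $C_0\ge26$ the minimum in \eqref{eq:known} is its first term, so $M^3>n^3\ge cC_0^3M^4/N_-$. In particular $M$ is admissible when $C_0$ is large. Apply Lemma~\ref{lem:extrap} with $R=M$, $d=2$ and $k=\lfloor n/2\rfloor$, and obtain $\tilde q_K$ from $q_K$ by replacing each $f_m$ with $m>n$ by $\sum_j\ell_{m,j}f_{2j}$. By Lemmas~\ref{lem:lattice} and~\ref{lem:contract}, this changes the value of $\Phi_\eta$ by at most
\[
N^C\exp\bigl\{(4C_1-cC_0^3)M^2/N_-\bigr\}.
\]
Since $M^2/N_-\ge\log N$, this is at most $N^{-7}$ when $C_0$ is large. In both cases $\|\tilde q_K\|_1\le N^Cne^{2n}6^n\le e^{Cn}$, which proves \eqref{eq:qtilde}.

The algorithm starts from the functional $\nu_0$ on $W_n$ defined by the input. For $t=1,2,\dots$ it does the following.
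\begin{enumerate}
\item Output the smallest integer $K\in[N_-,N]$ with $\nu_{t-1}(\tilde q_K)<N^{-5}$.
\item Define $\nu_t$ by the equations $\nu_t(B_Kp)=\nu_{t-1}(p)-p'(0)$ for $p\in W_n$. These form an invertible triangular system in the basis $f_2,f_4,\dots$.
\end{enumerate}
Suppose that the first $t-1$ outputs are correct. By \eqref{eq:rec},
\begin{equation}\label{eq:error}
\nu_{t-1}-\Phi_{\sigma^{t-1}\eta}=(\nu_0-\Phi_\eta)\circ B_{N_1}^{-1}\cdots B_{N_{t-1}}^{-1}\qquad\text{on }W_n .
\end{equation}
By Lemma~\ref{lem:lattice} and \eqref{eq:qtilde}, the next output is $N_t$, provided that \eqref{eq:error} has absolute value at most $N^{-7}$ on each $\tilde q_K$. With exact input, \eqref{eq:error} vanishes. All outputs are then correct, and Theorem~\ref{thm:known} follows.

Now suppose that each input entry has error at most $\epsilon$. The coefficients of $x^m$ in the basis $(p_{n,b})_b$ lie in $[0,1]$, so $|(\nu_0-\Phi_\eta)(p)|\le n\epsilon\|p\|_1$. Also $B_K^{-1}x^m=(Kx)_m/(K)_m$, and for $m\le n\le K$,
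\[
\|B_K^{-1}x^m\|_1=\prod_{i<m}\frac{K+i}{K-i}\le e^{Cn^2/K}.
\]
(If $n\le K/2$, each factor is at most $1+4i/K$. Otherwise, bound the product by $\binom{2K-1}{K}\le4^K$.) For $t\le T$, the value of \eqref{eq:error} on $\tilde q_K$ is thus at most $\epsilon\exp\{C(n+Tn^2/N_-)\}$ in absolute value. As $N^7\le e^{Cn}$, Theorem~\ref{thm:alg} follows.
\end{proof}

When the spectra are only proportional, removing a generation does not preserve their proportionality. We handle this by using \eqref{eq:growth} to show that the proportionality constant is extremely close to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N_-=N/\rho$. In this proof $c$ and $C$ may depend on $\rho$. We choose small constants $\varepsilon,\beta\in(0,1)$ depending only on $\rho$, then a large constant $A\ge\rho C_0^3$, and finally take $N$ large. The constants $c$ and $C$ do not depend on $A$. Since the spaces $W_n$ are nested, we may assume that $n$ is the smallest even integer with $n^3\ge AN\log^2N$.

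Suppose that $\eta\ne\eta'$ and that $\Phi_\eta=\kappa\Phi_{\eta'}$ on $W_n$. Evaluating at $a$ shows that $1/\rho\le\kappa\le\rho$. If $N_1\ne N_1'$, evaluate at $\tilde q_K$ with $K=\min\{N_1,N_1'\}$. One of the two functionals has absolute value at most $2N^{-7}$ there, and the other is at least $N^{-4}/2$, which is impossible. So the histories agree in exactly their first $T$ entries, for some $T\ge1$. Define
\[
\tau=\sum_{t=1}^T\frac1{N_t}\ge\frac1N,\qquad D=\Phi_{\sigma^T\eta}-\Phi_{\sigma^T\eta'},\qquad H=\Phi_{\eta'}\circ B_{N_1}^{-1}\cdots B_{N_T}^{-1},
\]
where $H$ acts on polynomials of degree at most $N_-$. By \eqref{eq:rec}, $\Phi_\eta-\Phi_{\eta'}=D\circ B_{N_T}\cdots B_{N_1}$, and hence
\begin{equation}\label{eq:DH}
D=(\kappa-1)H\qquad\text{on }W_n .
\end{equation}
Since $|f_m|\le a$, Lemma~\ref{lem:Phi} gives $|D(f_m)|\le2N$. For $m\le N_-$, the same lemma and \eqref{eq:growth} give
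\begin{equation}\label{eq:Hlow}
H(f_m)=\sum_{t=1}^T(B_{N_t}^{-1}\cdots B_{N_T}^{-1}f_m)'(0)+\Phi_{\sigma^T\eta'}(f_m)\ge e^{\lambda_m\tau}-N .
\end{equation}
For every admissible $R$, Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:Hup}
\|D\|_R\le14N,\qquad\|H\|_R\le7Ne^{64\tau R^2},
\end{equation}
and we also have $R^2/N_-\le\rho\tau R^2$.

Let $R$ be the largest even integer not exceeding $\max\{n,(\varepsilon n^3/\tau)^{1/4}\}$, and put $w=\tau R^2$. Since $\tau\ge1/N$, we have $R=o(N)$ uniformly in $T$, so $R$ is admissible. Moreover,
\begin{equation}\label{eq:w}
R\ge n,\qquad wR^2\ge\varepsilon n^3/16,\qquad w\ge\tfrac14(\varepsilon n^3\tau)^{1/2}\ge\tfrac14(\varepsilon A)^{1/2}\log N .
\end{equation}
By the choice of $A$, we can therefore make $w/\log N$ as large as we wish.

We first extend \eqref{eq:DH} approximately to degree $R$. We claim that
\begin{equation}\label{eq:DH2}
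|D(f_m)-(\kappa-1)H(f_m)|\le e^{-w}\qquad(m\le R\text{ even}).
\end{equation}
For $m\le n$ the left side is zero. If $R>n$, then $n^3/R^2\ge w/\varepsilon$. Lemma~\ref{lem:extrap} with $d=2$ and $k=n/2$, together with \eqref{eq:Hup}, bounds the left side by $CN\exp(Cw-cw/\varepsilon)$, where $c$ and $C$ do not depend on $\varepsilon$. This is at most $e^{-w}$ if $\varepsilon$ is small and $w\ge\log N$.

Taking $m=R$ in \eqref{eq:DH2} and \eqref{eq:Hlow} gives $|\kappa-1|(e^{w/4}-N)\le2N+1$, and so $|\kappa-1|\le e^{-w/5}$. Let $R'=\lfloor\beta R\rfloor$. Applying \eqref{eq:eval} and \eqref{eq:Hup} with $R'$ in place of $R$, we get $|H(f_m)|\le7Ne^{C\beta^2w}\le e^{w/20}$ for even $m\le R'$, if $\beta$ is small. Then \eqref{eq:DH2} yields
\begin{equation}\label{eq:Dsmall}
|D(f_m)|\le e^{-w/10}\qquad(m\le R'\text{ even}).
\end{equation}

If $R'<M$, we extrapolate once more. Put $k=\lfloor\min\{w/100,R'/2\}\rfloor$ and $d=2\lfloor R'/(2k)\rfloor$. Then $R'/2\le kd\le R'$, and \eqref{eq:w} gives $k^3d^2\ge c\min\{wR^2,R^3\}\ge cn^3$. The integer $M=o(N)$ is admissible. Lemma~\ref{lem:extrap}, with $M$ in place of $R$, shows that for even $m$ with $R'<m\le M$,
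\[
|D(f_m)|\le ke^{4k}e^{-w/10}+14N\exp\Bigl(\frac{4C_1M^2}{N_-}-\frac{cn^3}{M^2}\Bigr)\le e^{-w/20}+N^{C-cA}.
\]
By \eqref{eq:Dsmall}, the bound $|D(f_m)|\le e^{-w/20}+N^{C-cA}$ thus holds for all even $m\le M$, whether or not $R'<M$. For large $A$, the coefficient bound in Lemma~\ref{lem:lattice} now gives $|D(q_K)|\le N^{-7}$ for every $K$. But $N_{T+1}\ne N_{T+1}'$, and the same lemma with $K=\min\{N_{T+1},N_{T+1}'\}$ gives $|D(q_K)|\ge N^{-4}-N^{-7}$. This is a contradiction.
\end{proof}

The lower bound adapts a classical argument for iterated function systems, which compares the number of separated pieces of an attractor with their volumes \cite{hutchinson}. Related inequalities between entropy and Lyapunov exponents appear in \cite{fenghu}.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\Gamma(\eta)$ be the restriction of $\Phi_\eta$ to $V_n$, and give the dual of $V_n$ the norm dual to the supremum norm on $[0,1]$. By Lemma~\ref{lem:Phi}, $\Gamma$ is continuous and satisfies
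\begin{equation}\label{eq:ifs}
\Gamma(\eta)=v_{N_1}+L_{N_1}\Gamma(\sigma\eta),\qquad\|L_K\|\le1,\qquad\det L_K=e^{-\Lambda_n(K)}>0,
\end{equation}
where $v_K(p)=p'(0)$ and $L_K\nu=\nu\circ B_K$. We use only these properties.

Let $U$ be the set of histories that share their value of $\Gamma$ with no other history in $\cH(N_-,N)$. Its complement is a countable union of compact sets, so $U$ is Borel. By \eqref{eq:ifs}, $U\subseteq\sigma^{-1}U$, and so stationarity and ergodicity give $\mathbb P(U)\in\{0,1\}$. We assume that $\mathbb P(U)=1$ and prove that $h\le\bar\Lambda:=\mathbb E[\Lambda_n(N_1)]$.

Fix $\delta>0$ and a compact set $U_0\subseteq U$ with $\mathbb P(U_0)>1-\delta$. By compactness, there is an $r>0$ such that $\|\Gamma(\eta)-\Gamma(\eta')\|>2r$ whenever $\eta\in U_0$ and $N_1'\ne N_1$. By the theorems of Birkhoff and of Shannon, McMillan and Breiman, the following three conditions hold together with probability at least $1/2$ when $T$ is large:
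\begin{enumerate}
\item $\sigma^t\eta\notin U_0$ for at most $2\delta T$ values of $t\in\{0,\dots,T-1\}$;
\item $\sum_{t\le T}\Lambda_n(N_t)\le T(\bar\Lambda+\delta)$;
\item the word $(N_1,\dots,N_T)$ has probability at most $e^{-T(h-\delta)}$.
\end{enumerate}
We can therefore select at least $\frac12e^{T(h-\delta)}$ histories that satisfy these conditions and have distinct initial words of length $T$. To each of them attach the set
\[
Z_\eta=\Gamma(\eta)+L_{N_1}\cdots L_{N_T}\{\nu:\|\nu\|\le r\}.
\]
These sets lie in a bounded region that does not depend on $T$. Each has volume at least $e^{-T(\bar\Lambda+\delta)}$ times that of the ball of radius $r$.

Suppose that $Z_\eta$ meets $Z_{\eta'}$ and that the two histories first differ at position $t+1\le T$. Cancelling the invertible factor $L_{N_1}\cdots L_{N_t}$ shows that $\|\Gamma(\sigma^t\eta)-\Gamma(\sigma^t\eta')\|\le2r$, so $\sigma^t\eta\notin U_0$. Now arrange the initial words of the selected histories whose sets contain a given point into a prefix tree. By the first condition, each path from the root passes through at most $2\delta T$ branching nodes, so the tree has at most $N^{2\delta T}$ leaves. Thus no point is covered more than $N^{2\delta T}$ times. Comparing volumes and letting $T\to\infty$ gives $h-\bar\Lambda-2\delta\le2\delta\log N$. Since $\delta$ was arbitrary, $h\le\bar\Lambda$.
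\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Each of the four spectra determines $\bchi_n$, so the upper bound follows from Theorem~\ref{thm:main}. For the lower bound, suppose that $n^3\le(6-\varepsilon)N\log N$. Fix $0<\delta<\min\{\varepsilon/6,1-1/\rho\}$, and let the $N_t$ be independent and uniform on the integers in $[(1-\delta)N,N]$. Then $h=\log N-O(1)$, whereas
\[
\mathbb E[\Lambda_n(N_1)]\le\frac{n^3}{6\{(1-\delta)N-n\}}\le\Bigl(\frac{1-\varepsilon/6}{1-\delta}+o(1)\Bigr)\log N .
\]
For large $N$, Theorem~\ref{thm:entropy} gives two histories with the same $\bg_n$, and therefore with the same value of all four spectra.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coal}]
Let $\tau_k=\sum_{i\le k}1/N_i$, so that $\tau_k\ge k/N$, and let $\widetilde\eta(\tau)=N_k$ for $\tau_{k-1}\le\tau<\tau_k$. Put $c_m(\eta)=\int_0^\infty\widetilde\eta(\tau)e^{-\lambda_m\tau}d\tau$. We use two facts from \cite[equation (4) and the proofs of Lemma~1 and Theorem~12]{bs}. The vector $\bg_n$ is an invertible linear image of $(c_2,\dots,c_n)$, and $\bgf_n$ determines $c_m$ for every even $m\le n$. Splitting the integral at $\tau_1$ gives
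\begin{equation}\label{eq:crec}
c_m(\eta)=N_1(1-e^{-\lambda_m/N_1})/\lambda_m+e^{-\lambda_m/N_1}c_m(\sigma\eta).
\end{equation}
So the continuous map $\Gamma=(c_2,\dots,c_n)$ satisfies \eqref{eq:ifs}, with $\Lambda_n(K)$ replaced by $\binom{n+1}3/K\le n^3/(6K)$. The two preceding proofs then give the converse statement.

For injectivity, it is enough to treat large $N$, since the classes $\cH(1,N)$ are nested. Suppose that $\eta\ne\eta'$ have the same $c_m$ for all even $m\le n$. It suffices to show that $n^3\le CN\log N$ under the extra assumption $\lambda_n\le N$, as we may decrease $n$. By \eqref{eq:crec} we may remove the common initial word and assume that $N_1\ne N_1'$. Let $G$ be the Laplace transform of $\widetilde\eta-\widetilde\eta'$, and put
\[
H(\lambda)=\lambda G(\lambda)=N_1-N_1'+\sum_{k\ge1}(N_{k+1}-N_k)e^{-\lambda\tau_k}-\sum_{k\ge1}(N'_{k+1}-N'_k)e^{-\lambda\tau_k'} .
\]
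On the half-plane $\Re\lambda>\frac12$ we have $|G|\le2N$, and $G(\lambda_m)=0$ for even $m\le n$. On the disc $|\lambda-4N|\le2N$, the corresponding Blaschke factors satisfy
\[
\Bigl|\frac{\lambda-\lambda_m}{\lambda+\lambda_m-1}\Bigr|^2=1-\frac{4(\lambda_m-\frac12)(\Re\lambda-\frac12)}{|\lambda+\lambda_m-1|^2}\le1-\frac{2\lambda_m}{49N}.
\]
Dividing $G$ by these factors and using the maximum principle, we find that $|H|\le12N^2e^{-cn^3/N}$ on the disc.

For a lower bound we annihilate the leading exponentials, as in Tur\'an's power sum method. Let $T=\lceil\log2N\rceil$ and $P(\tau)=\prod_{k\le T}(1-\tau/\tau_k)(1-\tau/\tau_k')$. The coefficients of $P$ are bounded in absolute value by those of $P_+(\tau)=\prod_{k\le T}(1+N\tau/k)^2$. The identity $\sum_{j\ge0}\binom{y+j}j2^{-j}=2^{y+1}$ shows that $P_+(\tau)\le4^{T+1+N\tau}$ for $\tau\ge0$. The operator $P(-d/d\lambda)$ multiplies $e^{-\lambda\tau}$ by $P(\tau)$, so
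\[
\bigl|[P(-d/d\lambda)H](4N)-(N_1-N_1')\bigr|\le2N\,4^{T+1}\sum_{k>T}(4e^{-4})^k\le N3^{-T}\le\tfrac12 .
\]
On the other hand, Cauchy's estimates on the disc give
\[
\bigl|[P(-d/d\lambda)H](4N)\bigr|\le12N^2e^{-cn^3/N}\int_0^\infty P_+\Bigl(\frac y{2N}\Bigr)e^{-y}dy\le CN^4e^{-cn^3/N}.
\]
Since $|N_1-N_1'|\ge1$, we conclude that $n^3\le CN\log N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Here $N$ and $n$ are fixed, and the constants in $O(\cdot)$ may depend on them. Let $n_1=\lceil C_0(\rho N\log^2N)^{1/3}\rceil$, which is at most $n$ by the choice of $A$ in the proof of Theorem~\ref{thm:main}. The vector $\bgf_{n_1}$ is a fixed linear function of $\bg_n$. By Chebyshev's inequality, the counts estimate it to within $O(\theta^{-1/3})$ with probability tending to one, uniformly in $\eta$. Theorem~\ref{thm:alg} then gives $T_*(\theta)\ge cN(\log\theta)/(\rho n_1^2)-O(1)$, which is the lower bound.

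For the upper bound, let $n_0=\lceil(N\log N)^{1/3}\rceil$. By Corollary~\ref{cor:law}, two distinct histories $\eta,\eta'\in\cH(N/\rho,N)$ satisfy $\Phi_\eta=\Phi_{\eta'}$ on $V_{n_0}$. By \eqref{eq:rec} and the invertibility of $B_K$, we may assume that $N_1\ne N_1'$. Place $T-1\ge1$ generations of size $N$ in front of each. The resulting histories differ in generation $T$, and their spectra differ by
\[
(\Phi_\eta-\Phi_{\eta'})(B_N^{T-1}p_{n,b}).
\]
Expand $p_{n,b}$ in eigenpolynomials of $B_N$. Those of degree at most $n_0$ contribute nothing, and the others have eigenvalues $(N)_m/N^m\le e^{-n_0^2/(2N)}$. So the difference is $O(e^{-Tn_0^2/(2N)})$. Under both histories, $\gamma_{n,b}\ge Np_{n,b}(1/N)>0$. The Kullback--Leibler divergence between the two laws of the data is therefore $O(\theta e^{-Tn_0^2/N})$. This tends to zero for $T=\lceil2N(\log\theta)/n_0^2\rceil$, and then no estimator is correct with probability $3/4$ under both histories.
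\end{proof}

\section{Discussion}\label{sec:discussion}

For neutral Wright--Fisher populations whose size stays within a fixed factor of $N$, the identifiability of history from the exact SFS is governed by the ratio $n^3/N$. When this ratio exceeds a large multiple of $\log^2N$, every history is identifiable, however often it changes direction. When it is below a small multiple of $\log N$, a history with independent, uniformly distributed sizes almost surely is not. The scale $N^{1/3}$ also appears in the work of Melfi and Viswanath \cite{mv1}, who showed that Wright--Fisher genealogies of samples of size $N^{1/3-\varepsilon}$ contain only single binary mergers with high probability. Theorem~\ref{thm:coal} shows that our threshold is not caused by simultaneous mergers, since it persists under the coalescent.

These are statements about identifiability, and they should not be read as a practical route to exact population sizes. The precision assumed in Theorem~\ref{thm:alg} is exponential in $n$, we have not optimized the constants, and the method depends on the model holding exactly. Corollary~\ref{cor:horizon} shows that, for any method, the number of exactly recoverable generations grows only logarithmically with the sequence length. This is in keeping with the slow rates found in \cite{terhorst}.

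Some lower bound on the population sizes is unavoidable. Take two histories in $\cH(N/\rho,N)$ that have the same $\bg_K$, which is possible for large $N$ whenever $K^3\le(6-\varepsilon)N\log N$, and put one generation of size $K$ in front of each. Because $B_K$ maps every $V_n$ into $V_K$, equation \eqref{eq:rec} shows that the two new histories have the same SFS for all sample sizes. A bottleneck of order $(N\log N)^{1/3}$ can thus destroy identifiability, whereas by Theorem~\ref{thm:known} bottlenecks above a constant multiple of $(N\log N)^{1/2}$ cannot, if the mutation rate is known. We do not know what happens in between.

We have also not closed the factor of $(\log N)^{1/3}$ between the two bounds on $n_*$ for the Wright--Fisher model. Theorem~\ref{thm:coal} suggests that the lower bound has the right order. Finally, it would be useful to know whether the cube-root law holds for other exchangeable models of reproduction. The proof of the lower bound uses only the recursion \eqref{eq:ifs}, but an upper bound along our lines would need a replacement for the exact equation of Lemma~\ref{lem:ode}.

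\begin{thebibliography}{99}

\bibitem{baharian} Baharian, S. and Gravel, S. (2018). On the decidability of population size histories from finite allele frequency spectra. \emph{Theor. Popul. Biol.} \textbf{120} 42--51.

\bibitem{bcs} Bhaskar, A., Clark, A. G. and Song, Y. S. (2014). Distortion of genealogical properties when the sample is very large. \emph{Proc. Natl. Acad. Sci. USA} \textbf{111} 2385--2390.

\bibitem{bs} Bhaskar, A. and Song, Y. S. (2014). Descartes' rule of signs and the identifiability of population demographic models from genomic variation data. \emph{Ann. Statist.} \textbf{42} 2469--2493.

\bibitem{cooper} Cooper, S. and Waldron, S. (2000). The eigenstructure of the Bernstein operator. \emph{J. Approx. Theory} \textbf{105} 133--165.

\bibitem{fenghu} Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. \emph{Comm. Pure Appl. Math.} \textbf{62} 1435--1500.

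\bibitem{gutenkunst} Gutenkunst, R. N. (2026). Two blind spots in the demographic inference of human origins from genomic data. arXiv:2608.27591.

\bibitem{hutchinson} Hutchinson, J. E. (1981). Fractals and self similarity. \emph{Indiana Univ. Math. J.} \textbf{30} 713--747.

\bibitem{kls} Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion--exclusion: Exact and approximate. \emph{Combinatorica} \textbf{16} 465--477.

\bibitem{kimura} Kimura, M. (1955). Solution of a process of random genetic drift with a continuous model. \emph{Proc. Natl. Acad. Sci. USA} \textbf{41} 144--150.

\bibitem{mv1} Melfi, A. and Viswanath, D. (2018). Single and simultaneous binary mergers in Wright--Fisher genealogies. \emph{Theor. Popul. Biol.} \textbf{121} 60--71.

\bibitem{mv2} Melfi, A. and Viswanath, D. (2018). The Wright--Fisher site frequency spectrum as a perturbation of the coalescent's. \emph{Theor. Popul. Biol.} \textbf{124} 81--92.

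\bibitem{myers} Myers, S., Fefferman, C. and Patterson, N. (2008). Can one learn history from the allelic spectrum? \emph{Theor. Popul. Biol.} \textbf{73} 342--348.

\bibitem{rosen} Rosen, Z., Bhaskar, A., Roch, S. and Song, Y. S. (2018). Geometry of the sample frequency spectrum and the perils of demographic inference. \emph{Genetics} \textbf{210} 665--682.

\bibitem{rsv} Rosen, Z., Scholten, G. and Vinzant, C. Sparse moments of univariate step functions and allele frequency spectra. arXiv:2012.14467.

\bibitem{sawyer} Sawyer, S. A. and Hartl, D. L. (1992). Population genetics of polymorphism and divergence. \emph{Genetics} \textbf{132} 1161--1176.

\bibitem{spence} Spence, J. P., Kamm, J. A. and Song, Y. S. (2016). The site frequency spectrum for general coalescents. \emph{Genetics} \textbf{202} 1549--1561.

\bibitem{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., Providence, RI.

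\bibitem{terhorst} Terhorst, J. and Song, Y. S. (2015). Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. \emph{Proc. Natl. Acad. Sci. USA} \textbf{112} 7677--7682.

\bibitem{wakeley} Wakeley, J. and Takahashi, T. (2003). Gene genealogies when the sample size exceeds the effective size of the population. \emph{Mol. Biol. Evol.} \textbf{20} 208--213.

\end{thebibliography}

\end{document}
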